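\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kk}{\Bbbk}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\ev}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Algebraic Degree of Bilevel Optimization]
{Algebraic Degree and an Abel--Ruffini Theorem for Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the algebraic degree of bilevel polynomial optimization with $n$ upper level variables, $p$ lower level variables and degree at most $d$. Let $M=np+n+p$. We prove that a finite optimal value always has degree at most $(8d)^M$ over the field of the coefficients. For $n\ge1$ and $p,d\ge2$, we construct an open set of problems on which the degree is almost always exactly $d^M$, with the full symmetric group as Galois group. This gives a theorem of Abel--Ruffini type. If $(8D)^N<d^M$, these problems cannot be solved exactly by any finite sequence of single-level polynomial optimization problems with $N$ variables and degree $D$, whose coefficients are rational expressions in the data and the earlier optimal values. In particular, when $n=p$, subproblems in the original variables need exponential degree, even for quadratic data. We prove similar lower bounds for generic objectives of high degree over a fixed compact lower level set, when the constraints are inactive and the lower level minimizers are nondegenerate at an optimizer.
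\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the bilevel polynomial optimization problem
\begin{equation}\label{bop}
\left\{\begin{array}{rl}
F^*:=\inf\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h_i(x,y)\ge0\ (i\in\mc I_1),\\
 & y\in S(x),
\end{array}\right.
\end{equation}
in which $S(x)$ denotes the set of global minimizers of
\[
(P_x)\qquad
\left\{\begin{array}{rl}
\min\limits_{z\in\re^p} & f(x,z)\\
\st & z\in Z(x):=\{z \mid g_j(x,z)\ge0\ (j\in\mc I_2)\}.
\end{array}\right.
\]
All functions are real polynomials of degree at most $d$. The index sets are finite, and an equality is written as two inequalities. Following \cite{NWYZ}, the problem is called \emph{simple} (an SBOP) when $Z(x)\equiv Z$ does not depend on $x$.

Global methods for \eqref{bop} commonly reduce it to a sequence of single-level polynomial optimization problems, which are solved by Moment-SOS relaxations \cite{JLLP,NWY,NWYZ,NYZ}. The method of Nie, Wang, Ye and Zhong \cite{NWYZ} keeps every subproblem in the original variables $(x,y)$. It replaces the lower level multipliers by polynomial or rational expressions, and it removes infeasible points by cuts $f(x,q(x,y))\ge f(x,y)$, where $q$ is a polynomial extension of a lower level minimizer. Asymptotic convergence is proved there under suitable assumptions. All the reported examples stop after very few loops, and the complexity of the method is left as a question.

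Behind that question is a more basic one, which does not depend on a particular choice of cuts.
\begin{quote}
Can a bilevel polynomial optimization problem be solved exactly by finitely many single-level problems of about its own size? If not, how large must they be?
\end{quote}
Bilevel polynomial optimization is $\Sigma_2^p$-hard \cite{BLPV}. This does not decide the matter, even conditionally, because the number of subproblems and the number of their constraints are not restricted.

We answer the question through the \emph{algebraic degree} of $F^*$, that is, its degree over the field generated by the coefficients. For single-level problems with generic data, Nie and Ranestad \cite{NR} computed the algebraic degree; see also \cite{LMR,NRS}. With $N$ variables it grows like $d^N$, and a bound of this order holds without genericity on compact sets \cite{JPT}. For \eqref{bop}, quantifier elimination \cite{BPR}, applied first to $y$ and $z$ separately, gives a bound $d^{O(np)}$ with an unspecified constant in the exponent. The lower bounds in \cite{DH} concern special formulas with a growing number of quantifier alternations. We are not aware of earlier work that determines the exponent for bilevel optimization, or the Galois groups that occur.

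\subsection*{Contributions}

Throughout the paper we write
\begin{equation}\label{def:M}
M_r:=n+(r+1)p,\qquad M:=M_n=np+n+p.
\end{equation}
Thus $M_r$ counts the variables $x$ together with $r+1$ copies of $z$. Mirrlees \cite{Mir} pointed out that the upper level optimum may lie where several lower level minimizers are tied, so that all of them enter the optimality conditions. We show that these copies cannot be eliminated cheaply.

First, every finite optimal value of \eqref{bop} has algebraic degree at most $(8d)^M$ (Theorem~\ref{thm:upper}). There is no assumption of compactness, attainment, constraint qualification or continuity of the value function, and the number of constraints is arbitrary.

Second, the exponent $M$ is exact. For $n\ge1$ and $p,d\ge2$, there is an open set of problems on which $F^*$ almost always has degree $d^M$, with the full symmetric group as Galois group (Theorem~\ref{thm:lower}). The same holds for a dense subset of the problems in this set with rational coefficients.

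Third, we obtain the tradeoff between the number $N$ of variables and the degree $D$ of the subproblems. Suppose the coefficients of each subproblem are rational expressions in the data and in the optimal values of earlier subproblems. Earlier minimizers may also be used, if they are isolated or chosen lexicographically. For $n\ge1$ and $p,d\ge2$, the least $D$ for which every finite $F^*$ is reached after finitely many subproblems satisfies
\begin{equation}\label{tradeoff}
\tfrac18\, d^{M/N}\ \le\ D\ \le\ N(8d)^{M/N}
\end{equation}
(Theorem~\ref{thm:AR}). For quadratic data with $n=p$, subproblems in the variables $(x,y)$ therefore need degree at least $2^{n/2-2}$. For fixed $n,p$ and large $d$, subproblems of degree $O(d)$ need $M$ variables, and $M$ variables suffice.

Fourth, the obstruction is not confined to one construction. Consider an SBOP with compact $Z$, $n\ge1$, $p\ge2$ and generic objectives of degree $d\ge4(n+1)$. Suppose that at an optimizer the upper level constraints are inactive, and that the lower level has $r+1$ minimizers, all interior and nondegenerate. Then the degree of $F^*$ has order $d^{M_r}$, and for large $d$, subproblems of degree $O(d)$ need $M_r$ variables (Theorem~\ref{thm:sbop} and Corollary~\ref{cor:sbop}). So each tie costs $p$ variables. Exponential lower bounds also hold for sextic objectives with one ball constraint on each level (Proposition~\ref{prop:sextic}).

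Galois theory was used by Bajaj \cite{Baj} to show that some geometric optimization problems are not solvable by radicals. Bannister et al.\ \cite{BDEG} applied it to computations that may extract roots of polynomials of bounded degree. Our passage from large Galois groups to impossibility follows their idea. What is new here are the degree bounds and the Galois groups for bilevel problems. All results concern exact solutions, and they do not rule out fast approximation.

Section~\ref{sc:pre} collects the tools from algebra and nonsmooth analysis. Section~\ref{sc:upper} proves the upper bound, and Section~\ref{sc:lower} constructs problems of large degree. Section~\ref{sc:AR} applies these results to single-level methods. Section~\ref{sc:con} discusses what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[m]:=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, the unit vectors are $\ev_i$, and $\mathbf 1$ is the vector of ones. The space of real polynomials of degree at most $d$ is $\re[x,y]_d$. All fields have characteristic zero. If $t$ is algebraic over $K$, then $\deg_K t:=[K(t):K]$, and the \emph{Galois group of $t$} is that of its minimal polynomial. The symmetric and alternating groups are $\mathfrak S_\delta$ and $\mathfrak A_\delta$.

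We fix a countable field $\kk\subseteq\re$ of constants, for instance $\Q$. A tuple of polynomials with prescribed degree bounds is \emph{generic} over a field if all its coefficients are algebraically independent over that field. Almost every real tuple is generic over $\kk$. The \emph{data field} of \eqref{bop} is generated over $\kk$ by all its coefficients. We use basic facts about semialgebraic sets \cite{BCR} without comment.

\subsection{Lagrange values}

Let $b,c_1,\dots,c_s\in K[w_1,\dots,w_m]$. A \emph{Lagrange value} of $(b;c_1,\dots,c_s)$ is a value $b(w)$, where $(w,\lambda)$ is a solution over the algebraic closure of $K$ of
\begin{equation}\label{lag}
c_1(w)=\dots=c_s(w)=0,\qquad \nabla b(w)=\sum_{i=1}^s\lambda_i\nabla c_i(w).
\end{equation}
At most $m$ of the gradients are needed to express $\nabla b(w)$. So each Lagrange value is also one for a subsystem with $s\le m$.

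A sequence of positive vectors $u^{(\nu)}\in\re^k$ is called \emph{separated} if
\[
\Big|\sum_{i=1}^k\alpha_i\log u_i^{(\nu)}\Big|\to\infty\qquad\text{for every }0\ne\alpha\in\mathbb Z^k .
\]
This holds if $|\log u^{(\nu)}_1|\ge\nu$ and $|\log u^{(\nu)}_{i+1}|\ge\nu|\log u^{(\nu)}_i|$ for all $i$.

\begin{lemma}\label{lem:lag}
Suppose $s\le m$, and $b,c_1,\dots,c_s$ have degree at most $D$ in $w$, where $D\ge1$.
\begin{itemize}
\item[(i)] There are at most $(4D)^m$ Lagrange values, and each has degree at most $(4D)^m$ over $K$.
\item[(ii)] Let $K\subseteq\re$, and let the coefficients belong to $K[u_1,\dots,u_k]$ instead of $K$. Suppose $u^{(\nu)}$ is separated, $t_\nu$ is a Lagrange value for $u=u^{(\nu)}$, and $t_\nu\to t^*\in\re$. Then $\deg_Kt^*\le(4D)^m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The solution set $V$ of \eqref{lag} is the critical set of $b-\sum_i\lambda_ic_i$, and this function equals $b$ on $V$. So $b$ is constant on each irreducible component of $V$. The equations have degree at most $D$ in $w$ and at most one in $\lambda$. Hence $V$ is an open part of a linear section of $\PP^m\times\PP^s$, embedded by the forms of bidegree $(D,1)$. The degree of this embedding is $\binom{m+s}{s}D^m\le(4D)^m$. By the B\'ezout inequality \cite[Example~12.3.1]{Ful}, it bounds the number of components of $V$. Finally, the set of Lagrange values is invariant under conjugation over $K$.

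(ii) Apply (i) over $K(u)$. Let $R_0\in K(u)[T]$ be the monic polynomial with the Lagrange values as simple roots. By the Nullstellensatz, a power of $R_0(b)$ lies in the ideal of \eqref{lag} over $K(u)$. Multiply $R_0$ by a common denominator of its coefficients and of this representation. We get a nonzero polynomial
\[
R=\sum_\alpha u^\alpha R_\alpha(T)\in K[u,T],\qquad \deg_TR\le(4D)^m,
\]
with $R(u^{(\nu)},t_\nu)=0$ for all $\nu$. Along a subsequence, the same monomial $u^\beta$ is the largest among those with $R_\alpha\ne0$. By separation, the ratios of the others to it tend to zero. Dividing by $u^\beta$ and taking the limit gives $R_\beta(t^*)=0$.
\end{proof}

\subsection{Max-min functions and near-critical values}

The symbol $\partial$ denotes the Clarke subdifferential. The next lemma is a form of the first order calculus for generalized semi-infinite programs; compare \cite{JRS}.

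\begin{lemma}\label{lem:maxmin}
Let $c_1,\dots,c_s$ be real polynomials in $(w,z)$, one of which is $1-\eps\|z\|^2$ with $\eps>0$. Then $\psi(w):=\max_z\min_jc_j(w,z)$ is locally Lipschitz. Moreover, $\partial\psi(w)$ is contained in the convex hull of the vectors $\sum_j\alpha_j\nabla_wc_j(w,z)$ such that, with $\sigma=\psi(w)$,
\begin{equation}\label{witness}
\alpha\ge0,\quad \sum_j\alpha_j=1,\quad \sum_j\alpha_j\nabla_zc_j(w,z)=0,\quad \alpha_j\big(c_j(w,z)-\sigma\big)=0\ \ \forall j.
\end{equation}
\end{lemma}

\begin{proof}
Locally in $w$, the maximizers $z$ exist and lie in a fixed ball. So $\psi$ is locally Lipschitz. Suppose $\psi$ is differentiable at $w$, and let $z$ be a maximizer. The function $\max_j(\psi-c_j)$ is nonnegative and vanishes at $(w,z)$. By Gordan's theorem, a convex combination of the gradients of the active functions $\psi-c_j$ is zero. Thus $\nabla\psi(w)$ has the stated form. This form is preserved under limits, because the maximizers are locally bounded. Now apply \cite[Theorem~2.5.1]{Cla}.
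\end{proof}

We also need Yomdin's quantitative Sard theorem.

\begin{theorem}[{\cite[Chapter~1]{YC}}]\label{thm:yomdin}
There is a constant $C(p,D)$ such that, for all $q\in\re[y_1,\dots,y_p]_D$ and $R,\gamma>0$, the set
$\{q(y) \mid \|y\|\le R,\ \|\nabla q(y)\|\le\gamma\}$
has Lebesgue measure at most $C(p,D)R\gamma$.
\end{theorem}

It is essential below that the constant does not depend on the coefficients of $q$.

\subsection{Towers of fields}

An element $t$ is called \emph{$\Delta$-constructible} over $K$ if there are fields
\[
K=K_0\subseteq K_1\subseteq\dots\subseteq K_s\ni t,\qquad [K_i:K_{i-1}]\le\Delta .
\]
The length $s$ is arbitrary. This property is preserved by field isomorphisms and by enlarging $K$. The following two facts are standard, and we include the short proofs.

\begin{lemma}\label{lem:tower}
If $t$ has degree $\delta\ge5$ and Galois group $\mathfrak S_\delta$ over $K$, then $t$ is not $\Delta$-constructible over $K$ for any $\Delta<\delta$.
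\end{lemma}

\begin{proof}
Suppose it is. Taking splitting fields of primitive elements in turn, we get a tower $K=K'_0\subseteq\dots\subseteq K'_s\ni t$ of Galois extensions, each of degree at most $(\delta-1)!$. Let $G_i$ be the Galois group over $K'_i$ of the minimal polynomial of $t$ over $K$. Then $G_i$ is normal in $G_{i-1}$, of index at most $(\delta-1)!<\delta!/2$. Every nontrivial normal subgroup of $\mathfrak S_\delta$ or $\mathfrak A_\delta$ contains $\mathfrak A_\delta$. By induction $G_s\supseteq\mathfrak A_\delta$. But $G_s$ fixes $t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $K\subseteq\re$ and $a^0\in K^k$. Let $\omega(a)$ be a real analytic function on a ball about $a^0$ that is algebraic over the rational function field $K(a)$. Let $\hat a$ be a point of the ball that is generic over $K$. If $\omega(\hat a)$ is $\Delta$-constructible over $K(\hat a)$, then $\omega(a^0)$ is $\Delta$-constructible over $K$.
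\end{lemma}

\begin{proof}
The isomorphism $K(a)\cong K(\hat a)$ takes the minimal polynomial of $\omega$ to that of $\omega(\hat a)$. So $\omega$ is $\Delta$-constructible over $K(a)$. The lexicographically lowest exponent defines a valuation on the fraction field of $\re[[a-a^0]]$. Extend it to an algebraic closure. The residue field of $K(a)$ is $K$, and the residue of $\omega$ is $\omega(a^0)$. The residue degree of a finite extension is at most its degree. Hence the residue fields of a tower for $\omega$ form a tower for $\omega(a^0)$.
\end{proof}

\section{The degree of general bilevel polynomial optimization}\label{sc:upper}

This section proves the upper bound. We allow $n=0$. The case $n=0$, $f=0$ is ordinary polynomial optimization.

\begin{theorem}\label{thm:upper}
Let $n\ge0$ and $p,d\ge1$. Let $K\subseteq\re$ be a field that contains the coefficients of \eqref{bop}. If $F^*$ is finite, then
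\[
\deg_KF^*\le(8d)^{np+n+p}.
\]
\end{theorem}

We approximate $F^*$ by Lagrange values of systems in $(x,y)$ and some copies of $z$. The condition $y\in S(x)$ is a constraint on the point $(x,f(x,y))\in\re^{n+1}$, so Carath\'eodory's theorem leads to $n+1$ copies. That is one too many. To save a copy, we also force $y$ to be nearly critical for the lower level. The point $(x,f(x,y))$ then lies in a thin set, which can be shifted away from the finitely many points that need $n+1$ copies.

\begin{proof}
Fix an integer $\nu\ge2$ and a feasible point $(\bar x,\bar y)$ with $F(\bar x,\bar y)<F^*+1/\nu$. Put $\bar t:=f(\bar x,\bar y)$. We will choose positive parameters
\begin{equation}\label{params}
\eps_0,\ \eps_1,\ \dots,\ \eps_{L+1},\ \tau,\ \sigma,\ \rho .
\end{equation}
The last one is large and the others are small. We require that $|\log\eps_0|\ge\nu$, and that $|\log(\cdot)|$ grows at least by the factor $\nu$ from each parameter to the next. This is compatible with all the choices below.

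\smallskip
\emph{Step 1: closed constraints for lower level optimality.}
Choose $\eps_0$ such that $h_0:=1-\eps_0\|(x,y)\|^2$ is positive at $(\bar x,\bar y)$. For $l\ge1$, define the tuple
\[
c^l(x,t,z):=\Big(t-f(x,z)-\eps_l,\ \ 1-\eps_l\|z\|^2,\ \ \big(g_j(x,z)+\eps_{l+1}\big)_{j\in\mc I_2}\Big),
\]
and let $\psi_l(x,t):=\max_z\min_jc^l_j(x,t,z)$. This function is continuous, and it is nondecreasing in $t$.

Choose a small $\eps_1$, and suppose $\eps_l$ has been chosen. The compact set
\[
\{z \mid f(\bar x,z)\le\bar t-\eps_l,\ \eps_l\|z\|^2\le1\}
\]
does not meet $Z(\bar x)$. So we can take $\eps_{l+1}$ small enough that
\begin{equation}\label{psibar}
\psi_l(\bar x,\bar t)<0 .
\end{equation}
This defines a sequence $\eps_l\to0$.

If $y\in Z(x)\setminus S(x)$, then $\psi_l(x,f(x,y))>0$ for large $l$. Consequently no point satisfies all of
\[
h_0\ge0,\quad h_i\ge0,\quad g_j\ge0,\quad F\le F^*-1/\nu,\quad \psi_l(x,f(x,y))\le0\ \ (l\ge1).
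\]
By compactness, this is still true if only the indices $l\le L$ are kept, for some $L$. By compactness again, there is $\eta\in(0,1)$ such that
\begin{equation}\label{robust}
\left.\begin{array}{c}
h_0,\,h_i,\,g_j\ge-\eta\ \text{ at }(x,y)\ \text{ for all }i,j,\\
\psi_l(x,f(x,y)-\eta)\le\eta\ \ (l\in[L])
\end{array}\right\}
\ \Longrightarrow\ F(x,y)>F^*-\frac1\nu .
\end{equation}

\smallskip
\emph{Step 2: an auxiliary problem.}
For $\rho,\tau>0$ and $J\subseteq\mc I_2$, put
\[
\tilde f:=f+\rho\sum_{j\in J}g_j^2,\qquad \Pi(x,y):=\big(x,\tilde f(x,y)-\tau\big).
\]
Let $B$ be the list of $h_0$, all $h_i$ and $g_j$, and all $\pm\partial\tilde f/\partial y_i$. Consider
\begin{equation}\label{aux}
\left\{\begin{array}{rl}
\min & F(x,y)\\
\st & b(x,y)\ge-\sigma\ (b\in B),\quad \psi_l(\Pi(x,y))\le\sigma\ (l\in[L]).
\end{array}\right.
\end{equation}
Its feasible set is compact. If $\sigma,\tau\le\eta$, then $F>F^*-1/\nu$ on this set, by \eqref{robust} and $\tilde f\ge f$.

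Next, let $y_\rho$ minimize
\[
f(\bar x,z)+\rho\sum_{j\in\mc I_2}\min\{g_j(\bar x,z),0\}^2+\|z-\bar y\|^2
\]
over $\|z-\bar y\|\le1$. The minimum is at most $\bar t$. So each limit point $z$ of $y_\rho$, as $\rho\to\infty$, lies in $Z(\bar x)$ and satisfies $f(\bar x,z)+\|z-\bar y\|^2\le\bar t$. Hence $y_\rho\to\bar y$. Take $J:=\{j \mid g_j(\bar x,y_\rho)<0\}$. For large $\rho$ we have
\[
\tilde f(\bar x,y_\rho)\le\bar t,\qquad \nabla_y\tilde f(\bar x,y_\rho)=-2(y_\rho-\bar y)\to0 .
\]
Together with \eqref{psibar}, this proves the following. Given $\sigma_0>0$, for all large $\rho$, the point $(\bar x,y_\rho)$ is feasible for \eqref{aux} for every $\sigma\ge\sigma_0$ and $\tau>0$, and $F(\bar x,y_\rho)<F^*+1/\nu$.

\smallskip
\emph{Step 3: the choice of $\tau$ and $\sigma$.}
Write $w=(x,t)$. Let $G_\sigma(w)$ be the set of all vectors $\sum_j\alpha_j\nabla_wc^l_j(w,z)$, where $l\in[L]$ and $(z,\alpha)$ satisfies \eqref{witness} for the tuple $c^l$ and the given number $\sigma$. Define
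\[
E_\sigma:=\{w\in\re^{n+1} \mid G_\sigma(w)\text{ spans }\re^{n+1}\}.
\]
This semialgebraic set is finite. Otherwise it contains a smooth arc $w(s)$ with $w'(s)\ne0$. On a smaller arc, we can select $n+1$ independent vectors $\xi(s)\in G_\sigma(w(s))$, each with constant $l$, smooth $z(s)$ and constant support of $\alpha(s)$. Differentiate the identities $c^l_j(w(s),z(s))=\sigma$ for $j$ in the support, and add them with the weights $\alpha_j$. We get $\xi(s)^Tw'(s)=0$ for all $n+1$ vectors, which is impossible. Since the family is semialgebraic, $|E_\sigma|\le C_1$ with $C_1$ independent of $\sigma$.

For $l_1,\dots,l_r\in[L]$, let $\mc Q(l_1,\dots,l_r)$ be the following family of polynomials in $(x,y,z_1,\dots,z_r)$, where each $z_i$ has $p$ entries:
\[
-b(x,y)\ \ (b\in B),\qquad c^{l_i}_j(\Pi(x,y),z_i)\ \ (i\in[r],\ \text{all }j).
\]
Their degrees are at most $2d$. We want $(\tau,\sigma)$ to satisfy two conditions.
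\begin{itemize}
\item[(a)] If $b(x,y)\ge-\sigma$ for all $b\in B$, then $\Pi(x,y)\notin E_\sigma$.
\item[(b)] For $0\le r\le n+2$, if some members of a family $\mc Q(l_1,\dots,l_r)$ equal $\sigma$ at a real point, then no convex combination of their gradients vanishes there.
\end{itemize}

For $\sigma\le1$, the inequalities in (a) imply $\|y\|^2\le2/\eps_0$ and $\|\nabla_y\tilde f\|\le\sqrt p\,\sigma$. By Theorem~\ref{thm:yomdin}, for each $x$, the corresponding values of $\tilde f$ have measure at most $C_2\sigma$. Here $C_2$ does not depend on $x$, $\rho$ or $J$. So for each $\sigma$, the set of $\tau$ violating (a) has measure at most $C_1C_2\sigma$.

Suppose (b) fails for the members $q_1,\dots,q_s$. Then $\sigma$ is a critical value of the polynomial $\sum_i\lambda_iq_i$, viewed as a function of all variables and of $\lambda$ in the hyperplane $\sum_i\lambda_i=1$. So for each $\tau$, only finitely many $\sigma$ violate (b). (This fact about diagonal shifts is known; see \cite{BHP}.)

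Now choose $\tau_0\le\eta/2$, then $\sigma_0\le\eta/2$ with $2C_1C_2\sigma_0<\tau_0$, and then $\rho$ and $J$ as in Step~2. We do this so that the growth requirement on \eqref{params} holds on the whole rectangle $[\tau_0,2\tau_0]\times[\sigma_0,2\sigma_0]$. By Fubini's theorem, some $(\tau,\sigma)$ in this rectangle satisfies (a) and (b). For this choice, \eqref{aux} has a minimizer $(x,y)$, and $t_\nu:=F(x,y)$ satisfies $|t_\nu-F^*|<1/\nu$.

\smallskip
\emph{Step 4: $t_\nu$ is a Lagrange value.}
Apply Clarke's multiplier rule and chain rule \cite[Theorems~6.1.1 and~2.3.10]{Cla}, Lemma~\ref{lem:maxmin} and Carath\'eodory's theorem. We obtain
\begin{equation}\label{FJ}
\lambda_0\nabla F-\sum_{b\in B}\lambda_b\nabla b+\sum_{i=1}^r\mu_i\,(D\Pi)^T\xi_i=0,\qquad \xi_i\in G_\sigma(\Pi(x,y)),
\end{equation}
with $r\le n+2$. The multipliers are nonnegative and not all zero, and $\lambda_b=0$ unless $b(x,y)=-\sigma$. Let $(l_i,z_i,\alpha_i)$ be the data that define $\xi_i$. By \eqref{witness}, with gradients taken in $(x,y,z_1,\dots,z_r)$,
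\[
\sum_j\alpha_{ij}\nabla\big[c^{l_i}_j(\Pi(x,y),z_i)\big]=\big((D\Pi)^T\xi_i,\,0,\dots,0\big).
\]
Thus \eqref{FJ} writes $-\lambda_0\nabla F$ as a nonnegative combination of gradients of members of $\mc Q(l_1,\dots,l_r)$ that equal $\sigma$. By (b), we have $\lambda_0>0$.

By (a), the vectors $\xi_i$ span a space of dimension at most $n$. We can therefore rewrite \eqref{FJ} with $r\le n$, where the signs of the $\mu_i$ no longer matter. So $t_\nu$ is a Lagrange value of $F$ under equations $q-\sigma=0$ with $q\in\mc Q(l_1,\dots,l_r)$. There are $M_r\le M$ variables, and we may keep at most $M_r$ equations.

\smallskip
\emph{Step 5: the limit.}
The coefficients of these equations are polynomials over $K$ in at most $2n+4$ of the parameters \eqref{params}, namely $\eps_0,\tau,\sigma,\rho$ and the $\eps_{l_i},\eps_{l_i+1}$. Replace the distinct ones, in their order, by indeterminates $u_1,u_2,\dots$. Only finitely many systems arise in this way as $\nu$ varies, even though $L$ depends on $\nu$. One of them occurs for infinitely many $\nu$, and its parameter vectors form a separated sequence. Since $t_\nu\to F^*$, Lemma~\ref{lem:lag}(ii) with $D=2d$ gives $\deg_KF^*\le(8d)^M$.
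\end{proof}

\section{Constructions of problems with large degree}\label{sc:lower}

In this section $n\ge1$ and $p\ge2$. We first find the Galois group of a polynomial system that describes tied lower level minimizers, and then realize this system in bilevel problems. Copies of $z$ are written as $z^0,\dots,z^r$, and we put $x_0:=0$.

\subsection{The system of ties}

Let $0\le r\le n$ and $e\ge2$. Let $\phi,g_{ij},q_a$ be polynomials in $(x,z)$ of degree at most $e$. Consider the following $M_r$ equations in $w=(x,z^0,\dots,z^r)\in\cpx^{M_r}$:
\begin{equation}\label{ties}
\left\{\begin{array}{ll}
g_{ij}(x,z^i)=0 & (0\le i\le r,\ j\in[p]),\\
\phi(x,z^i)=\phi(x,z^0) & (i\in[r]),\\
q_a(x,z^0)=0 & (a\in[n-r]).
\end{array}\right.
\end{equation}

\begin{prop}\label{prop:ties}
Let $\Phi,\phi,g_{ij},q_a\in\re[x,z]_e$ be generic over a countable field $K_0\subseteq\re$, and let $K$ be generated over $K_0$ by their coefficients. For every solution of \eqref{ties}, the number $\Phi(x,z^0)$ has degree $\delta=e^{M_r}$ and Galois group $\mathfrak S_\delta$ over $K$.
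\end{prop}

\begin{proof}
Put $m=M_r$. Homogenize all equations to degree $e$, and let $C\subseteq\PP^m$ be defined by all of them except $g_{01}=0$.

\smallskip
\emph{Step 1: there are $e^m$ solutions, and $C$ is irreducible.}
Let $\bar w$ have the coordinates $\bar z^i_j=ip+j$ and $\bar x_i=(r+1)p+i$. These are distinct positive integers. Write $X=x-\bar x$ and $Y^i=z^i-\bar z^i$. The linear equations
\begin{gather*}
Y^i_1=X_i\ \ (i\in[r]),\qquad Y^i_j=X_1\ \ (0\le i\le r,\ j\ge2),\\
Y^i_1-Y^i_2=Y^0_1-Y^0_2\ \ (i\in[r]),\qquad X_{r+a}=Y^0_1\ \ (a\in[n-r])
\end{gather*}
have the form \eqref{ties} without $g_{01}$, where $\phi=z_1-z_2$. These $m-1$ equations define the line $\bar w+\cpx\mathbf 1$. At each point of its projective closure, at most one homogeneous coordinate vanishes. In particular no coordinate vanishes identically on the line, so the homogenized coefficient matrix $A$ keeps rank $m-1$ when any one column is deleted.

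Now replace each variable by its $e$th power. The new system still has the form \eqref{ties}. In homogeneous coordinates $(w_0:\dots:w_m)$, its Jacobian is $A\cdot\operatorname{diag}(ew_i^{e-1})$, which has rank $m-1$ at each projective solution. If we add the equation $(z^0_1)^e=\bar z^0_1$, the projective solutions are the $e^m$ affine points whose coordinatewise $e$th power is $\bar w$. They are all nonsingular.

These properties are Zariski open in the coefficients, so they hold for generic data. Thus \eqref{ties} has exactly $e^m$ solutions, and $C$ is a smooth complete intersection curve. Such a curve is connected \cite[Exercise~III.5.5]{Hart}, and hence irreducible.

\smallskip
\emph{Step 2: the map $\pi(w):=(x,z^0)$ is injective on the solutions.}
If not, there are a solution $w$, an index $i\ge1$ and a point $z'\ne z^i$ with
\[
g_{ij}(x,z')=0\ \ (j\in[p]),\qquad \phi(x,z')=\phi(x,z^0).
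\]
Keep $\phi$ fixed. It is nonconstant in $z$ for every $x$, because its coefficient of $z_1^e$ is a nonzero constant. So the pairs $(w,z')$ that satisfy the $r+1$ equations involving $\phi$ form a variety of dimension $m+p-r-1$. At each such pair with $z'\ne z^i$, the other equations impose $m+p-r$ independent linear conditions on the coefficients of $(g,q)$. The tuples $(g,q)$ that admit such a pair therefore lie in a proper subvariety, which is defined over the field of the coefficients of $\phi$. A generic tuple avoids it.

\smallskip
\emph{Step 3: the Galois group.}
Let $C'$ be the projective closure of the image under $\pi$ of the affine part of $C$. By Steps 1 and 2 it is an irreducible curve, and it does not depend on $g_{01}$. The generic hypersurface $g_{01}=0$ avoids the finitely many points of $C'$ outside the image. So $\pi$ is a bijection from the solutions of \eqref{ties} to $C'\cap\{g_{01}=0\}$.

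The uniform position theorem says that the generic hyperplane section of an irreducible complex projective curve has the full symmetric group as its monodromy group \cite[Chapter~III, \S1]{ACGH}. This group equals the Galois group over $\cpx(u)$, where $u$ denotes the coefficients of the hyperplane, regarded as indeterminates \cite{Har}. Apply this to the $e$th Veronese image of $C'$. Replacing $\cpx$ by the field generated over $K_0$ by the other coefficients can only enlarge the Galois group. So the Galois group over $K$ acts on the $\delta$ points $(x,z^0)$ as $\mathfrak S_\delta$. These points are algebraic over the field generated without $\Phi$, so the generic polynomial $\Phi$ takes distinct values at them. The conclusion follows.
\end{proof}

Note that $\delta\ge2^3$, so Lemma~\ref{lem:tower} applies to these numbers.

\subsection{General bilevel optimization}

Let $\mc P$ be the vector space of the following instances of \eqref{bop}. The objectives $F,f$ have degree at most $d$. There is one upper level constraint $h$, of degree at most two. The lower level has one constraint $g_\circ$ of degree at most two, and constraints $g_{ij}$ $(0\le i\le n,\ j\in[p])$ of degree at most $d$.

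\begin{theorem}\label{thm:lower}
Let $n\ge1$, $p\ge2$ and $d\ge2$. There is a nonempty open set $\mc O\subseteq\mc P$ of problems with a unique optimizer such that the following hold.
\begin{itemize}
\item[(i)] For each instance in $\mc O$ that is generic over $\kk$, the value $F^*$ has degree $d^M$ and Galois group $\mathfrak S_{d^M}$ over the data field.
\item[(ii)] The instances with rational coefficients for which $F^*$ has this degree and Galois group over $\Q$ are dense in $\mc O$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a quadratic instance.}
For $u\in\re^{p-1}$, define the linear forms
\[
\ell_1=-u_1,\qquad \ell_j=u_1+u_j\ \ (1<j<p),\qquad \ell_p=u_1-\sum_{1<j<p}u_j .
\]
They span the dual space and satisfy $(p-1)\ell_1+\ell_2+\dots+\ell_p=0$. Hence $\max_j\ell_j(u)\ge|u_1|$, and this maximum is positive for $u\ne0$. Write $z=(z',z_p)$, and take
\begin{align*}
F&=y_1+x_1+\dots+x_n, & h&=\theta^2-\|x\|^2,\\
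f&=z_p, & g_\circ&=\big(\tfrac{n+1}2\big)^2-\big\|z-\tfrac n2\ev_1\big\|^2,
\end{align*}
\[
g_{ij}=z_p-x_i-\ell_j(z'-i\ev_1)+\tfrac32(z_1-i)^2 .
\]
The small constant $\theta>0$ is fixed below.

Let $z\in Z(0)$. Since $g_\circ\ge0$, some $i\in\{0,\dots,n\}$ satisfies $|z_1-i|\le\frac12$. With $u=z'-i\ev_1$, we get
\[
z_p\ge\max_j\ell_j(u)-\tfrac32u_1^2\ge\tfrac14\max_j\ell_j(u).
\]
So $f>0$ on $Z(0)$, except at the points $i\ev_1$. At $i\ev_1$, the constraints $g_{i1},\dots,g_{ip}$ vanish and all the others are positive. The $z$-gradients of the active constraints are linearly independent, and $\nabla_zf$ is a combination of them with positive coefficients.

\smallskip
\emph{Step 2: nearby instances.}
Near $i\ev_1$, the functions $g_{i1},\dots,g_{ip}$ are coordinates for $z$ in which $f$ has positive partial derivatives. This remains true for small $x$ and for all nearby instances. Their common zero $z^i(x)$ is then the only minimizer of $(P_x)$ in a fixed neighborhood of $i\ev_1$. Outside these neighborhoods, $f$ stays above a positive constant on $Z(x)$, by compactness. So there is $\theta<1/(8\sqrt n)$ such that, for $\|x\|\le2\theta$ and all nearby instances, $S(x)$ consists of those $z^i(x)$ for which
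\[
v_i(x):=f(x,z^i(x))
\]
is smallest. The set $\{h+g_\circ\ge0\}$ is uniformly bounded for nearby instances. So, in a smaller neighborhood of instances, all feasible points have $\|x\|\le2\theta$.

For the instance of Step~1, we have $z^i(x)=i\ev_1+x_i\ev_p$ and $v_i=x_i$. For nearby instances, feasible points with $y=z^i(x)$ and $i\ge1$ thus have $F>1/2$. The point $z^0(x)$ lies in $S(x)$ exactly when $\xi(x):=(v_i(x)-v_0(x))_{i\in[n]}\ge0$. On the ball $\|x\|\le2\theta$, the map $\xi$ is $C^1$-close to the identity, and $\hat F(x):=F(x,z^0(x))$ is $C^1$-close to $\sum_ix_i$. So $\xi$ has a unique zero $x^*$, which is close to $0$. Suppose $\xi(x)\ge0$, and put $s=x-x^*$. Then $s_i\ge-\varepsilon\|s\|$ for all $i$, where $\varepsilon$ is the $C^1$ distance. If $s\ne0$ and $\varepsilon$ is small, then
\[
\hat F(x)-\hat F(x^*)\ge\sum_is_i-\varepsilon\|s\|\ge\sum_i|s_i|-(2n+1)\varepsilon\|s\|>0 .
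\]
Therefore $(x^*,z^0(x^*))$ is the unique optimizer, for all instances in an open set $\mc O$. It depends continuously on the instance.

\smallskip
\emph{Step 3: the degree.}
The point $(x^*,z^0(x^*),\dots,z^n(x^*))$ solves \eqref{ties} with $r=n$, $e=d$ and $\phi=f$. Apply Proposition~\ref{prop:ties} with $\Phi=F$, and with $K_0$ generated over $\kk$ by the coefficients of $h$ and $g_\circ$. This proves (i).

Let $a$ be the vector of all coefficients, regarded as indeterminates. Form the product of $T-F(x,z^0)$ over all solutions of \eqref{ties}, and clear denominators. We get $R\in\Q[a,T]$ of degree $d^M$ in $T$, with Galois group $\mathfrak S_{d^M}$ over $\Q(a)$. The identity $R(a,F^*(a))=0$ holds at generic points of $\mc O$, and by continuity on all of $\mc O$. By Hilbert's irreducibility theorem, the rational points at which $R$ keeps its degree and Galois group are dense in the real topology \cite[Chapter~9]{Lang}. This proves (ii).
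\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for $n\ge1$ and $p,d\ge2$, the largest algebraic degree of \eqref{bop} lies between $d^M$ and $(8d)^M$.

\subsection{Simple bilevel optimization}

The above construction uses lower level constraints that move with $x$. We now show that ties have the same effect when no constraint is active. The next theorem applies to every generic instance of the stated kind.

\begin{theorem}\label{thm:sbop}
Let $n\ge1$, $p\ge2$ and $d\ge4(n+1)$. Consider an SBOP with compact $Z$, whose constraints have coefficients in $\kk$. Assume the following:
\begin{itemize}
\item[(a)] The pair $F,f\in\re[x,y]_d$ is generic over $\kk$.
\item[(b)] There is an optimizer $(x^*,y^*)$ at which all $h_i$ are positive.
\item[(c)] Each $z\in S(x^*)$ is an interior point of $Z$, and $\nabla_z^2f(x^*,z)$ is positive definite.
\end{itemize}
Let $r+1=|S(x^*)|$, and let $K$ be the data field. Then $r\le n$ and
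\[
\Big\lfloor\frac d{2r+2}\Big\rfloor^{M_r}\le\deg_KF^*\le(4d)^{M_r}.
\]
Moreover, $F^*$ is not $\Delta$-constructible over $K$ for any $\Delta<\lfloor d/(2r+2)\rfloor^{M_r}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the optimality system.}
For the moment let $r\le n+1$ be arbitrary. Let $\Omega\subseteq\cpx^{M_r}$ be the set of $w=(x,z^0,\dots,z^r)$ with distinct $z^i$. Define
\[
E_f(w):=\Big(\big(\nabla_zf(x,z^i)\big)_{0\le i\le r},\ \big(f(x,z^i)-f(x,z^0)\big)_{i\in[r]}\Big)\in\cpx^{(r+1)p+r}.
\]
A polynomial of degree $2r+1\le d$ can have any prescribed values and gradients at $r+1$ distinct points. So $f\mapsto E_f(w)$ is onto for each $w\in\Omega$. Hence the set $\mc X$ of complex pairs $(f,w)$ with $E_f(w)=0$ is a vector bundle over $\Omega$. Apply Sard's theorem to the projection $(f,w)\mapsto f$, which is defined over $\Q$. For generic $f$, the Jacobian $DE_f$ has full row rank at every zero in $\Omega$. This is impossible for $r=n+1$. Therefore $|S(x^*)|\le n+1$.

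From now on $r+1=|S(x^*)|$. Let $w^*$ consist of $x^*$ and the points of $S(x^*)$, with $z^0=y^*$. By (c) and compactness, for $x$ near $x^*$, the set $S(x)$ is contained in the set of the $r+1$ nearby critical points of $f(x,\cdot)$. If $w$ is a real zero of $E_f$ near $w^*$, these points have equal values, so $(x,z^0)$ is feasible for \eqref{bop}. Hence the differential of $F(x,z^0)$ vanishes on $\ker DE_f(w^*)$. Lemma~\ref{lem:lag}(i) gives $\deg_KF^*\le(4d)^{M_r}$.

\smallskip
\emph{Step 2: all generic solutions are conjugate.}
Let $\mc X^\circ\subseteq\mc X$ be the open set where $DE_f(w)$ has full row rank and all $\nabla_z^2f(x,z^i)$ are invertible. There, $\ker DE_f(w)$ has dimension $n-r$ and projects injectively to the $x$-space. So the vanishing of the differential of $F(x,z^0)$ on this kernel imposes $n-r$ independent linear conditions on $F$. The triples $(F,f,w)$ that satisfy them form a vector bundle $\mc W$ over $\mc X^\circ$. It is irreducible and defined over $\Q$, and its dimension is the number of coefficients of $(F,f)$.

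Every point of $\mc W$ for which $(F,f)$ is generic over $\kk$ is therefore a generic point of $\mc W$ over $\kk$. Any two such points generate isomorphic fields, with corresponding coordinates matched. Put $e:=\lfloor d/(2r+2)\rfloor\ge2$, and let $\Delta<e^{M_r}$. It remains to find one such point for which $F(x,z^0)$ is not $\Delta$-constructible over $\kk(F,f)$. This also gives the lower bound on the degree.

\smallskip
\emph{Step 3: degeneration to the system of ties.}
Consider \eqref{ties} with the linear data
\begin{equation}\label{lindata}
g_i:=(g_{i1},\dots,g_{ip})=z-i\ev_1-x_i\ev_p,\qquad \phi=z_p,\qquad q_a=x_{r+a}.
\end{equation}
It has the nonsingular solution $x=0$, $z^i=i\ev_1$. Perturb these data slightly to $g_{ij},\phi^0,q_a\in\re[x,z]_e$, and choose $\Phi^0\in\re[x,z]_e$, so that the whole tuple is generic over $\kk$. Let $K'$ be the field that it generates over $\kk$, and let $\bar w=(\bar x,\bar z^0,\dots,\bar z^r)$ be the nearby real solution. Put
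\begin{equation}\label{degen}
P:=\prod_{i=0}^r\|g_i\|^2,\qquad f:=P+\beta\phi,\qquad F:=\sum_aq_a^2+\beta\Phi .
\end{equation}
Here $\beta\in\re$ and $\phi,\Phi\in\re[x,z]_d$ are parameters near $(0,\phi^0,\Phi^0)$. Both $F$ and $f$ have degree at most $d$.

Near $(\bar x,\bar z^i)$, the polynomial $P$ vanishes exactly on the graph $\{g_i=0\}$, and its $z$-Hessian is positive definite there. So $\nabla_zf=0$ has a unique local solution $z=\zeta^i(x,\beta,\phi)$. It is analytic, and $g_i(x,\zeta^i)=0$ when $\beta=0$. At $\beta=0$, the value $f(x,\zeta^i)$ vanishes and its $\beta$-derivative is $\phi(x,\zeta^i)$. Therefore
\[
f(x,\zeta^i)=\beta\,v_i(x,\beta,\phi),\qquad v_i|_{\beta=0}=\phi(x,\zeta^i),
\]
with $v_i$ analytic. The $n$ functions
\[
\xi_i:=v_i-v_0\ \ (i\in[r]),\qquad \chi_a:=q_a(x,\zeta^0)\ \ (a\in[n-r])
\]
are local coordinates for $x$, because for $\beta=0$ and the data \eqref{lindata} they are $x_1,\dots,x_n$.

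On the manifold $\xi=0$ we have $F(x,\zeta^0)=\|\chi\|^2+\beta\Phi(x,\zeta^0)$. This function has a unique critical point near $\chi=0$, which is analytic in the parameters. As before, the critical value is $\beta\,\omega(\beta,\phi,\Phi)$, where $\omega$ is analytic and
\[
\omega(0,\phi^0,\Phi^0)=\Phi^0(\bar x,\bar z^0).
\]
For $\beta\ne0$, this critical point gives a point of $\mc W$. By the dimension of $\mc W$, the coefficients of $(F,f)$ and the value $F(x,z^0)$ satisfy a nonzero polynomial relation over $\Q$ on $\mc W$. The substitution \eqref{degen} is invertible over $K'(\beta)$. So $\omega$ is algebraic over $K'(\beta,\phi,\Phi)$.

Now take parameter values that are generic over $K'$. Then $(F,f)$ is generic over $\kk$. By Proposition~\ref{prop:ties} and Lemma~\ref{lem:tower}, the number $\Phi^0(\bar x,\bar z^0)$ is not $\Delta$-constructible over $K'$. By Lemma~\ref{lem:spec}, the number $\beta\omega$ is not $\Delta$-constructible over $K'(\beta,\phi,\Phi)$. Hence it is not $\Delta$-constructible over the subfield $\kk(F,f)$.
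\end{proof}

\begin{exm}\label{ex:ties}
Each $r\in\{0,\dots,n\}$ occurs in Theorem~\ref{thm:sbop} on an open set of objectives. Let $L_i$ be the univariate polynomial of degree at most $2r+1$ with $L_i(k)=\delta_{ik}$ and $L_i'(k)=0$ for $k=0,\dots,r$. Take the constraints $\|x\|^2\le\theta^2$ and $\|z\|^2\le(n+1)^2$, and let
\[
F=y_1+\sum_{i\le r}x_i+\sum_{i>r}x_i^2,\qquad
f=\prod_{i=0}^r\|z-i\ev_1\|^2+\sum_{i=1}^rx_iL_i(z_1).
\]
For small $\theta$, the candidates for $S(x)$ are the points $i\ev_1$, with values $x_i$. The problem reduces to minimizing $F(x,0)$ under $x_1,\dots,x_r\ge0$. Its unique minimizer $x=0$ has independent active gradients and positive multipliers, and it satisfies second order sufficiency. So the $r$ ties persist under small perturbations of $F$ and $f$.
\end{exm}

The same degeneration works in fixed degree, if $n$ of the lower level variables are used to select among the minimizers.

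\begin{prop}\label{prop:sextic}
Let $n\ge1$ and $p\ge n+2$. Consider the SBOP with the constraints $\|x\|^2\le\theta^2$ and $\|z\|^2\le(n+2)^2$, for a small rational $\theta>0$. There is a nonempty open set of pairs $F,f\in\re[x,y]_6$ in which, for almost every pair, $F^*$ is not $\Delta$-constructible over the data field for any $\Delta<2^{\,n+(n+1)(p-n)}$.
\end{prop}

\begin{proof}
Write $z=(u,s)$ with $u\in\re^{p-n}$ and $s\in\re^n$, and put $s_0:=1-s_1-\dots-s_n$. Choose $g_i,\phi^0,\Phi^0$ as in Step~3 of the last proof, now in the variables $(x,u)$, with $r=n$ and $e=2$. Take $\Phi^0$ close to $u_1+\sum_ix_i$. In \eqref{degen}, let $\phi,\Phi\in\re[x,z]_6$ and use
\[
P:=\sum_{i=0}^ns_i^2\,\|g_i(x,u)\|^2 .
\]
For $\|x\|\le\theta$, each $g_i(x,\cdot)$ has exactly one zero $u^i(x)$ in the ball, and these zeros are distinct. So $P(x,\cdot)$ has exactly $n+1$ zeros in $Z$. The $i$th one has $u=u^i(x)$, $s_i=1$ and $s_k=0$ for $k\ne i$. They are interior points with positive definite Hessians.

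Define $\zeta^i$, $v_i$ and $\omega$ as before. For small $\beta>0$, the set $S(x)$ consists of the $\zeta^i$ with smallest $v_i$, and $v_i$ is $C^1$-close to $x_i$. The argument in Step~2 of the proof of Theorem~\ref{thm:lower}, applied to $F/\beta=\Phi$, shows that $F^*=\beta\omega$. Fix such a $\beta$ that is transcendental over $K'$. As $(\phi,\Phi)$ varies, the pairs $(F,f)$ fill an open set, and $(\beta,\phi,\Phi)$ is almost always generic over $K'$. Proposition~\ref{prop:ties} and Lemmas~\ref{lem:tower} and~\ref{lem:spec} now apply as before.
\end{proof}

\section{Exact solution by single-level optimization}\label{sc:AR}

We first say precisely what it means to compute a number by single-level problems.

\begin{defn}\label{def:solv}
Let $K\subseteq\re$ be a field, and let $N,D$ be positive integers. A real number $t$ is \emph{$(N,D)$-solvable} over $K$ if there are real numbers $t_1,\dots,t_s=t$ with the following property. Each $t_i$ is the optimal value of a polynomial optimization problem with at most $N$ variables, degree at most $D$, and coefficients in $K(t_1,\dots,t_{i-1})$.
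\end{defn}

There is no limit on the number of subproblems, the number of their constraints, or the arithmetic between them. The sequence may depend on the instance in any way, so branching is allowed.

Minimizers are covered too. Once the optimal value is known, we can add a constraint that fixes it and minimize the coordinates one after another. This yields the lexicographically smallest minimizer in any rational box that contains one. In particular, it yields every isolated minimizer. Some selection rule is necessary, since otherwise the problem of minimizing the zero function could return any number.

\begin{theorem}\label{thm:AR}
Let $n\ge1$, $p\ge2$ and $d\ge2$.
\begin{itemize}
\item[(i)] Suppose $(8D)^N<d^M$. For almost every instance in the open set $\mc O$ of Theorem~\ref{thm:lower}, the value $F^*$ is not $(N,D)$-solvable over the data field. For a dense set of rational instances in $\mc O$, it is not $(N,D)$-solvable over $\Q$.
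\item[(ii)] Suppose $D\ge N\lfloor(8d)^{M/N}\rfloor$. Then every finite optimal value of \eqref{bop} is $(N,D)$-solvable over the data field, with one subproblem.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{thm:upper} to each subproblem, viewed as a bilevel problem with no variable $x$ and with $f=0$. It shows that
\begin{equation}\label{solv-constr}
t\text{ is $(N,D)$-solvable}\quad\Longrightarrow\quad t\text{ is $(8D)^N$-constructible}.
\end{equation}
The claim now follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:tower}.

(ii) Let $b:=\lfloor(8d)^{M/N}\rfloor+1$. By Theorem~\ref{thm:upper}, the minimal polynomial $\mu$ of $F^*$ has degree less than $b^N$. Writing its exponents in base $b$, we get a polynomial $Q$ of degree at most $N(b-1)\le D$ such that
\[
\mu(T)=Q\big(T,T^b,\dots,T^{b^{N-1}}\big).
\]
Choose a rational interval $[a_1,a_2]$ in which $F^*$ is the only root of $\mu$. Then $F^*$ is the minimum of $u_1$ subject to
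\[
Q(u)=0,\qquad u_{i+1}=u_i^b\ \ (i<N),\qquad a_1\le u_1\le a_2 .
\]
The middle equations occur only for $N\ge2$, and then $b\le N(b-1)$.
\end{proof}

This proves \eqref{tradeoff}. Part (ii) is an existence statement. It shows that the exponent $M/N$ in (i) cannot be improved, but it is not a practical method. The proof of (i) also allows subproblems of different sizes $(N_i,D_i)$, as long as each satisfies $(8D_i)^{N_i}<d^M$.

\begin{exm}
Let $d=2$ and $n=p$, so that $M=n^2+2n$. On the instances of Theorem~\ref{thm:AR}(i), subproblems in the $2n$ original variables need $D\ge2^{n/2-2}$. Quadratic subproblems need $N\ge(n^2+2n)/4$. For $n=p=40$, an exact method in the $80$ original variables must therefore use a polynomial of degree at least $262144$.

For the sextic SBOPs of Proposition~\ref{prop:sextic} with $p=2n$, \eqref{solv-constr} shows that subproblems in the $3n$ original variables need $D\ge2^{(n-7)/3}$. These problems have only two constraints.
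\end{exm}

\begin{cor}\label{cor:sbop}
Fix integers $n\ge1$, $p\ge2$ and $\kappa\ge1$. There is $d_0$ such that, for $d\ge d_0$ and under the assumptions of Theorem~\ref{thm:sbop}, the value $F^*$ is not $(N,\kappa d)$-solvable over the data field for any
\[
N<n+p\,|S(x^*)| .
\]
\end{cor}

\begin{proof}
For large $d$, we have $(8\kappa d)^{M_r-1}<\lfloor d/(2r+2)\rfloor^{M_r}$ for all $r\le n$. Now use \eqref{solv-constr} and Theorem~\ref{thm:sbop}.
\end{proof}

\begin{remark}
Consider \cite[Algorithm~3.3]{NWYZ} for an SBOP with fixed constraints, and with multiplier expressions given by a fixed polynomial matrix over $\kk$. Suppose it is run in exact arithmetic, and each minimizer that it uses is isolated or chosen lexicographically. Its subproblems have at most $n+p$ variables and degree $d+O(1)$. Under the assumptions of Corollary~\ref{cor:sbop}, for large $d$, it can stop only if $S(x^*)$ is a single point. By Example~\ref{ex:ties}, it fails to stop for almost every instance in an open set. The same holds after adding any further optimality conditions, disjunctions or cuts of degree $O(d)$, provided their coefficients are obtained as in Definition~\ref{def:solv}.
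\end{remark}

\section{Conclusions and discussions}\label{sc:con}

For $n\ge1$ and $p,d\ge2$, the largest algebraic degree of bilevel polynomial optimization lies between $d^{M}$ and $(8d)^{M}$, with $M=np+n+p$. For single-level problems in the same variables, the exponent is $n+p$. The extra term $np$ comes from ties among lower level minimizers. Since the Galois group can be the full symmetric group, this degree cannot be split among many smaller subproblems. A method that is to stop with the exact value must either use more variables, such as copies of $z$, or use polynomials of much higher degree.

These results do not apply to a stopping rule with a positive tolerance. They also do not cover cuts whose coefficients are irrational solutions of large auxiliary semidefinite programs, unless those programs are counted among the subproblems.

Several questions remain. We have not optimized the constant $8$, and our lower bounds exclude $p=1$. It would be interesting to have an exact formula for the degree in Theorem~\ref{thm:sbop}, and to extend that theorem to active constraints. Finally, $M=(n+1)(p+1)-1$. We do not know whether the corresponding product gives the exponent for problems with three or more levels.

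\end{document}
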